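# How Much Can a Hierarchical Markov Random Field Improve Image Classification?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case number of pixels misclassified by the hierarchical Markov Random Field model of Kato, Berthod and Zerubia, when its energy is minimized exactly and its parameters are tuned optimally. The image has $n\times n$ pixels and boundaries of total length at most $P$. The classes are Gaussian, with fixed known means whose smallest gap is 1 and a common deviation $\sigma\ge5$. We assume $n\le P\le n^2/(2\sigma)$.

With at least three classes and $M$ levels above the pixel grid, the error has the exact order

$$\min\Big\{n^2,\ P\sigma\Big[\sqrt{\log (n^2/P\sigma)}+\big(\log_+(\sigma/2^M)\big)^{3/4}\Big]\Big\}.$$

The first term in the brackets gives the minimax rate. The second is removed by a tall enough pyramid, but not by changing the interaction between levels or by keeping coarser levels hotter in fixed ratios. Two classes behave differently: with a critically tuned parameter, the monogrid model has error $O(P\sigma\sqrt{\log n})$. If $n^2/P\sigma\ge n^\delta$ for a fixed $\delta>0$, no classifier improves on it by more than a constant factor.

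**Key Words:** Markov Random Fields, hierarchical model, supervised image classification, minimax risk, random field Ising model.

## 1 Introduction

Since the work of Geman and Geman [5], a standard way to classify a noisy image has been to minimize the sum of a data term and a boundary length. Heitz, Pérez and Bouthemy [7] restricted this energy to labelings that are constant on blocks, and obtained a pyramid of consistent models. Kato, Berthod and Zerubia [9] added the energies of all the levels, coupled each block to its parent, and annealed the coarser levels at higher temperatures.

Their construction changes the estimator as well as the algorithm. On a noisy checkerboard, it reduced the errors of the Gibbs sampler from 260 to 115 [9, Table 1]. On their other synthetic images the gain for this sampler was small or absent. We ask how large the gain can be once optimization is no longer an obstacle.

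There are several statistical studies of related monogrid estimators. Korostelev and Tsybakov [10] developed the minimax theory of boundary estimation. For the Potts estimator with unknown grey levels, Fan and Guan [4] proved a squared error bound of order $P\sigma^2(1+\log(n^2/P))$. Yu, Madrid Padilla and Rinaldo [14] used a variant to recover the partition itself. Hütter and Rigollet [8] showed that total variation denoising is minimax up to logarithmic factors. With known means and strong noise, the relevant scale is $P\sigma$, and the difference between the monogrid and hierarchical models lies entirely in the logarithmic factors. To our knowledge, these have not been determined for either model.

The exponent $3/4$ comes from the matching theorem of Leighton and Shor [11], developed by Talagrand [13] and connected to the random field Ising model by Ding and Wirth [3]. We recall it in Section 2, with the model.

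In Section 3 we give the exact order of the error for three or more classes. The lower bound concerns a class whose mean lies between two others. Strong smoothing erases the fine structure of this class, whatever the data. Weak smoothing lets the noise remove the class almost entirely. Ding and Wirth rely on the monotonicity of the Ising model, which the Potts model lacks. We use instead a random relabeling under which the noise cancels. The general device of comparing a minimizer with relabeled copies is familiar from Boykov, Veksler and Zabih [2].

In Section 4 we show that the obstruction disappears for two classes. Noise lowers the effective cost of a boundary, an idea found in Binder [1] and studied rigorously in a linearized model by Otto, Palmieri and Wagner [12]. We tune the smoothing so that this effective cost has just the size required for optimal classification. Section 5 treats checkerboards, and the proofs are in Appendices A and B.

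## 2 The Hierarchical Model

### 2.1 General Description

Let $S$ be the $n\times n$ lattice with the first order neighborhood system, where $n$ is a power of 2. There are $L\ge2$ classes with distinct known means $\mu_\lambda$. We scale the grey levels so that the smallest gap between means is 1, and call the largest gap $\Delta$. The observations are

$$f_s=\mu(\omega^*_s)+\sigma Z_s ,$$

where $\omega^*$ is the true labeling and the $Z_s$ are independent standard Gaussian variables.

Let $\operatorname{Per}(\omega)$ be the number of neighboring pairs in $S$ with different labels. The monogrid energy is

$$U(\omega)=\tfrac12\sum_{s\in S}\big(f_s-\mu(\omega_s)\big)^2+\beta\operatorname{Per}(\omega).$$

Let $2^M\le n$. The blocks of level $i$ are the dyadic squares of side $2^i$. A configuration is a family $\xi=(\xi^0,\dots,\xi^M)$ of labelings of $S$, with $\xi^i$ constant on the blocks of level $i$. Its energy is

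$$H(\xi)=\sum_{i=0}^M w_i\,U(\xi^i)+\sum_{i=0}^{M-1}\gamma_i N_i(\xi),$$

where $N_i$ counts the blocks of level $i$ on which $\xi^i\ne\xi^{i+1}$. The classification is the finest level $\xi^0$ of a global minimizer. Ties may be broken by any rule.

**Definition 2.1 (Admissible parameters)** *The parameters are admissible if*

$$\beta\ge0,\qquad w_0\ge\dots\ge w_M>0,\qquad \gamma_0\ge\dots\ge\gamma_{M-1}\ge\gamma_M:=0 .$$

### 2.2 Special Cases

The case $M=0$ is the monogrid model. The case $w_i=1$, $\gamma_i=\gamma$ is the model of [9, Section 6] with equal deviations, after rescaling. We call it the *original model*.

Suppose now that level $i$ is annealed at temperature $T/w_i$, with coarser levels at least as hot as finer ones. As in [9], give the cliques between levels always the lower level's temperature, or always the upper level's. The Gibbs distribution is then proportional to $e^{-H/T}$, with $\gamma_i=\gamma w_i$ or $\gamma_i=\gamma w_{i+1}$. These parameters are admissible. Thus $H$ covers the energy minimized by Multi-Temperature Annealing with fixed temperature ratios.

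### 2.3 The Classification Error

Let $d$ be the number of sites at which two labelings differ.

**Definition 2.2 (Risks)** *The risk of the model with top level $M$ is*

$$R_M=\inf_{\beta,w,\gamma}\ \sup_{\operatorname{Per}(\omega^*)\le P}\mathbb E\,d(\xi^0,\omega^*),$$

*where the infimum is over deterministic admissible parameters. The minimax risk $R_*$ is obtained by taking the infimum over all classifiers instead.*

Put

$$D=\frac{n^2}{P\sigma},\qquad h_M=\Big(\log_+\frac{\sigma}{2^M}\Big)^{3/4},$$

where $\log_+=\max(\log,0)$. Our assumptions are

$$\sigma\ge5,\qquad P\ge n,\qquad D\ge2. \tag{1}$$

They imply $\sigma D\le n$. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on the class means.

### 2.4 Noise and Boundary Length

For a finite set $A\subset\mathbb Z^2$, let $Z(A)=\sum_{s\in A}Z_s$, and let $|\partial A|$ count the neighboring pairs of $\mathbb Z^2$ with exactly one site in $A$. For a square $Q$ made of $r\times r$ blocks of one level, put

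$$\Theta_Q=\max_A \frac{|Z(A)|}{|\partial A|},$$

where $A$ ranges over the nonempty unions of these blocks. By scaling, the law of $\Theta_Q$ depends only on $r$.

**Theorem 2.1 (Leighton–Shor, Talagrand, Ding–Wirth)** *For every $r\ge1$,*

$$c(\log r)^{3/4}\le\mathbb E\,\Theta_Q\le C(\log 2r)^{3/4}.$$

See [3, Theorem 1.6, Proposition 2.2 and Equation (11)]. The sets there are connected, which loses nothing because $Z(A)$ and $|\partial A|$ both add over components. Since $|A|\le|\partial A|^2/16$, Gaussian concentration also gives

$$\mathbb P\big(|\Theta_Q-\mathbb E\Theta_Q|\ge x\big)\le2e^{-8x^2}. \tag{2}$$

## 3 Three or More Classes

**Theorem 3.1 (Hierarchical Risk)** *Assume (1) and $L\ge3$. For every $M\ge0$ with $2^M\le n$,*

$$R_M\asymp\min\big\{n^2,\ P\sigma\big(\sqrt{\log D}+h_M\big)\big\},\qquad R_*\asymp P\sigma\sqrt{\log D}.$$

*The upper bound on $R_M$ is attained by the original model. This upper bound and the formula for $R_*$ also hold for $L=2$.*

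The proof is in Appendix A.

**Remarks** (for $L\ge3$):

1. If $2^M\ge\sigma$, the original model attains the minimax rate. For every $M$, unequal temperatures improve its risk by at most a constant factor.
2. A short pyramid gains only a constant factor. If $2^M\le\sigma^{1-\varepsilon}$, then $R_0\le C\varepsilon^{-3/4}R_M$.
3. For large $\sigma$, the greatest possible gain $R_0/R_M$ has order $(\log\sigma)^{3/4}/\sqrt{\log\log\sigma}$. It is reached when $D\asymp\log\sigma$ and $2^M\ge\sigma$.
4. Let $P\asymp n$ and $\sigma=n^\alpha$, with $0<\alpha<1$ fixed. Then $R_0$ has order $n\sigma(\log n)^{3/4}$ and $R_*$ has order $n\sigma(\log n)^{1/2}$. The pyramid attains the minimax rate exactly when $M\ge\log_2\sigma-O((\log n)^{2/3})$.

## 4 Two Classes

For two classes, the monogrid minimizer can be computed by a minimum cut [6]. The next theorem shows that the assumption $L\ge3$ in Theorem 3.1 is necessary.

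**Theorem 4.1 (Critical Tuning)** *Assume (1) and $L=2$. There is a value of $\beta$, depending only on $n$ and $\sigma$, for which the minimizer $\hat\omega$ of $U$ satisfies*

$$\sup_{\operatorname{Per}(\omega^*)\le P}\mathbb E\,d(\hat\omega,\omega^*)\le CP\sigma\sqrt{\log n}.$$

*In particular, if $D\ge n^\delta$ with $\delta>0$, then $R_M\ge R_*\ge c\sqrt\delta\,R_0$ for every $M$.*

The proof is in Appendix B.

**Remarks:**

1. The parameter is defined implicitly, by an equation for the expected cost of crossing a rectangle.
2. When $D=n^{o(1)}$, our upper bounds need not match $R_*$. We do not determine the two-class monogrid risk throughout that range.

## 5 Application to Checkerboard Images

The lower bound can be seen on a single image, of the kind used in [9].

**Corollary 5.1 (Resolution)** *Let $L\ge3$ and $5\le\sigma\le n$. Let $\omega^*$ be a checkerboard with dyadic cells of side $b$, alternating between two classes, one of which has neither the smallest nor the largest mean.*

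1. *If $\sigma/2^M\ge C$ and $b\le c\min(n,\sigma h_M)$, every admissible model misclassifies at least $n^2/4$ pixels in expectation.*
2. *If $2^M\ge\sigma$ and $4\sigma\le b\le n$, the original model, suitably tuned, misclassifies an expected fraction of at most $C(\sigma/b)\sqrt{\log(b/\sigma)}$ of the pixels.*

The first statement follows from Lemmas A.3 and A.4 with $V=S$. The second is Theorem 3.1 with $P=2n^2/b$.

Thus, on a large image with strong noise, the monogrid model needs cells of side at least of order $\sigma(\log\sigma)^{3/4}$. A tall pyramid resolves cells of side of order $\sigma$.

## 6 Conclusion

With three or more classes, the hierarchical model has a statistical advantage over the monogrid model, and Theorem 3.1 gives its order for every height of the pyramid. With two classes and $D\ge n^\delta$, careful tuning of the monogrid model leaves only a constant factor to be gained.

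These results concern exact minimizers, equal deviations, and one smoothing parameter for all pairs of classes. They do not limit the computational advantage that a pyramid may give to a relaxation algorithm stopped after a finite time.

# Appendix

## A Proof of the Hierarchical Risk Theorem

### A.1 Notation

We identify sets with their indicator functions. For a real function $u$, let $\operatorname{TV}_Q(u)=\sum|u_s-u_{s'}|$, summed over neighboring pairs inside $Q$. Likewise, $\operatorname{Per}_Q$ counts only pairs inside $Q$, and $\langle Z,u\rangle_Q=\sum_{s\in Q}Z_su_s$.

We write $W_j=w_0+\dots+w_j$, and $\xi$ always denotes a minimizer of $H$. When $L\ge3$, we fix a class $m$ whose mean is neither the smallest nor the largest.

### A.2 Proof of the Theorem

We begin with six lemmas. The first is an elementary fact about blocks.

**Lemma A.1** *On a square $Q$ of side $a$, a labeling $\omega$ differs from its most frequent label at no more than $a\operatorname{Per}_Q(\omega)$ sites. If $S$ or $\mathbb Z^2$ is tiled by such squares and $\omega^\circ$ takes the most frequent label on each, then*

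$$d(\omega^\circ,\omega)\le a\operatorname{Per}(\omega),\qquad\operatorname{Per}(\omega^\circ)\le8\operatorname{Per}(\omega),$$

*with perimeters counted in the tiled domain.*

**Proof of Lemma A.1:** If no column of $Q$ is constant, then $\operatorname{Per}_Q\ge a$ and the first claim is trivial. Otherwise all constant rows carry the label of a constant column, and at most $\operatorname{Per}_Q$ rows are not constant.

Now take two adjacent squares whose union contains fewer than $a/2$ disagreeing pairs. More than half of the lines running through both squares are constant, and they all meet a constant perpendicular line. So both squares have the same majority label. Each neighboring pair belongs to at most four such unions, which gives the last inequality. Q.E.D.

For the next three lemmas, let $L\ge3$ and let $V\subseteq S$ be a dyadic square of side $a\ge2^M$. Put

$$A^i=\{s\in V:\xi^i_s=m\},\qquad \eta=\Delta^2+\beta\operatorname{Per}(V)/|V| .$$

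Note that $\operatorname{Per}(V)\le4a$ and $\operatorname{Per}(S)=0$. Let $N'_i$ be the number of blocks of level $i$ in $A^i\triangle A^{i+1}$.

**Lemma A.2** *For every integer $q\ge1$ there is a level $j$, independent of the data, such that*

$$\gamma_j4^{-j}\le4^qW_j\eta, \tag{3}$$

$$\sum_{i<j}N'_i\le Cq\,4^{-q-j}|V|, \tag{4}$$

$$\beta\sum_{i\le j}w_i\operatorname{Per}_V(A^i)\le Cq\,W_j\eta|V| . \tag{5}$$

**Proof of Lemma A.2:** Let $j$ be the first level satisfying (3). It exists because $\gamma_M=0$. Put $J=\min(j+q,M)$. Admissibility gives

$$W_J\le(q+1)W_j,\qquad\gamma_J4^{-J}\le W_j\eta .$$

Since $\mu_m$ is not extreme, there is a distribution on the other classes with mean grey level $\mu_m$ and with all probabilities at least some $\kappa>0$. Draw one class $\lambda$ from it. Replace every label $m$ in $V$ by $\lambda$, on all the levels $0,\dots,J$. We average the change of energy over $\lambda$.

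- At a relabeled site, the data term increases by $\frac12\operatorname{Var}(\mu_\lambda)\le\Delta^2$, whatever the value of $f_s$.
- Consider a pair clique inside $V$ on levels $0,\dots,J$. If it has exactly one label $m$, it loses at least a fraction $\kappa$ of its cost. Otherwise its cost is unchanged.
- The pairs leaving $V$ add at most $W_J\beta\operatorname{Per}(V)$.
- The cliques between levels $J$ and $J+1$ add at most $\gamma_J4^{-J}|V|$.

The average change is nonnegative, so

$$\kappa\Big[\beta\sum_{i\le J}w_i\operatorname{Per}_V(A^i)+\sum_{i<J}\gamma_iN'_i\Big]\le(q+2)W_j\eta|V| .$$

This proves (5). For $i<j$, the minimality of $j$ and the inequality $W_j\le2W_{j-1}$ give

$$\gamma_i\ge\gamma_{j-1}>4^{j-1+q}W_{j-1}\eta\ge\tfrac18\,4^{j+q}W_j\eta ,$$

and (4) follows. Q.E.D.

**Lemma A.3 (Strong smoothing)** *There is $c_1\in(0,\frac12]$ with the following property. Suppose that $\omega^*$ is a checkerboard on $V$, with dyadic cells of side $b\le c_1\min(a,\beta)$, alternating between $m$ and another class. Then $d(\xi^0,\omega^*)\ge|V|/4$ for all data.*

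**Proof of Lemma A.3:** Choose a constant $q$ so large that (4) gives $|A^0\triangle A^i|\le|V|/8$ for all $i\le j$. By (5), some $i\le j$ satisfies

$$\operatorname{Per}_V(A^i)\le C|V|\,(1/\beta+1/a).$$

Tile $V$ by squares of side $2b$. By Lemma A.1, the set $A^i$ differs from a union of these squares at no more than $2b\operatorname{Per}_V(A^i)\le4Cc_1|V|$ sites. This is at most $|V|/8$ for small $c_1$. Every such union differs from $\{s\in V:\omega^*_s=m\}$ at exactly $|V|/2$ sites. The triangle inequality finishes the proof. Q.E.D.

**Lemma A.4 (Weak smoothing)** *There are $c_2,\rho_0>0$ with the following property. Suppose that $\sigma\le n$, $\rho:=\sigma/2^M\ge\rho_0$ and $\beta\le c_2\sigma h_M$. Then, for every $\omega^*$, the expected number of sites with $\xi^0_s=m$ is at most $n^2/4$.*

**Proof of Lemma A.4:** Take $V=S$, so that $\eta=\Delta^2$. Let $r$ be the largest power of 4 not exceeding $\rho^{1/8}$. Apply Lemma A.2 with $4^q=r^3$, and note that $2^j/\sigma\le r^{-8}$.

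Divide $S$ into tiles of side $r2^j$. Call a tile *coherent* if $A^0,\dots,A^j$ coincide on it. By (4), the fraction of tiles that are not coherent is at most $Cq/r$. In a coherent tile, $A^0$ is a union of blocks of level $j$.

Let $A\subseteq A^0$ be a nonempty union of such blocks in one coherent tile. Choose $\lambda\neq m$ so that $(\mu_\lambda-\mu_m)Z(A)\ge|Z(A)|$, and relabel $A$ with $\lambda$ on levels $0,\dots,j$. This cannot lower $H$. Using (3) and dividing by $W_j$, we get

$$\sigma|Z(A)|\le\beta|\partial A|+\Delta^2(1+r^3)|A| .$$

Since $|A|\le r2^j|\partial A|/4$, it follows that

$$\frac{|Z(A)|}{|\partial A|}\le\frac\beta\sigma+\frac{\Delta^2}{r^4}. \tag{6}$$

*First case: $\beta\le\sigma/r$.* For a fixed block $A$ of level $j$, the ratio $Z(A)/|\partial A|$ is Gaussian with variance $1/16$. It satisfies (6) with probability at most $C/r$. Hence $\mathbb E|A^0|\le Cqn^2/r$.

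*Second case: $\beta>\sigma/r$.* Consider a coherent tile that meets $A^0$ without being contained in it. It contributes at least $2^j$ to $\operatorname{Per}(A^i)$ for every $i\le j$. By (5), the fraction of such tiles is at most $Cqr^22^j/\beta\le Cqr^{-5}$.

A coherent tile $Q$ contained in $A^0$ satisfies $\Theta_Q\le c_2h_M+\Delta^2r^{-4}$, by (6). Theorem 2.1 gives $\mathbb E\Theta_Q\ge c'h_M$ for large $\rho$. Take $c_2=c'/2$. By (2), the probability that a given tile satisfies this inequality tends to zero as $\rho\to\infty$.

Since $q=O(\log r)$, in both cases $\mathbb E|A^0|/n^2$ tends to zero uniformly as $\rho\to\infty$. Q.E.D.

**Lemma A.5 (Upper bound)** *Assume (1) and $L\ge2$, and put $t=\sqrt{\log D}+h_M$. For suitable $\beta$ and $\gamma$, the original model has risk at most $CP\sigma t$.*

**Proof of Lemma A.5:** Let $K$ be a large constant, and let $\ell$ be the power of 2 in $[K\sigma t,2K\sigma t)$. If $\ell>n$, the claim follows from $n^2\le\ell P$. Otherwise set

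$$2^j=\min(2^M,\ell),\qquad\beta=\ell/64,\qquad\gamma=(j+1)\ell^2/4 .$$

Let $\omega^\circ$ be the approximation of $\omega^*$ on blocks of level $j$ given by Lemma A.1. Put $e=d(\xi^j,\omega^\circ)$ and $N=\sum_{k<j}N_k(\xi)$.

Compare $\xi$ with the configuration that has $\omega^\circ$ on levels $0,\dots,j$ and is unchanged above. If $j<M$ then $2^j=\ell$, so in every case

$$\sum_{i\le j}\big(U(\xi^i)-U(\omega^\circ)\big)+\gamma N\le\frac{j+1}4\,e . \tag{7}$$

Expanding the squares and using Lemma A.1, we have $U(\omega)-U(\omega^\circ)\ge G(\omega)-C\ell P$, where

$$G(\omega)=\tfrac12d(\omega,\omega^\circ)+\beta\operatorname{Per}(\omega)-\sigma\langle Z,\mu(\omega)-\mu(\omega^\circ)\rangle_S .$$

Changing the label of one block $B$ of level $k<j$ changes $G$ by at most

$$\tfrac12 4^k+4\beta2^k+\sigma\Delta|Z(B)|\le\tfrac3{16}\ell^2+\big(\sigma\Delta|Z(B)|-\tfrac1{32}\ell^2\big)_+ .$$

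Let $X_1$ be the sum of these positive parts over all blocks of levels below $j$. Then $G(\xi^i)\ge G(\xi^j)-\frac3{16}\ell^2N-X_1$ for $i\le j$. Dividing (7) by $j+1$ gives

$$G(\xi^j)+\tfrac1{16}\ell^2N\le\tfrac14e+X_1+C\ell P . \tag{8}$$

Next we bound $G(\xi^j)$ from below. Put $u=\mu(\xi^j)-\mu(\omega^\circ)$, divide $S$ into tiles $Q$ of side $\ell$, and define $\Theta_Q$ using blocks of level $j$. Decomposing $u$ into level sets gives

$$|\langle Z,u\rangle_Q|\le\Theta_Q\operatorname{TV}_{\mathbb Z^2}(u1_Q).$$

In a row or column of $Q$, the two end values of $|u|$ add up to at most the variation of $u$ plus twice the mean of $|u|$. This gives the first bound below, and summing over blocks gives the second:

$$\operatorname{TV}_{\mathbb Z^2}(u1_Q)\le2\operatorname{TV}_Q(u)+\frac4\ell\sum_Q|u|,\qquad \operatorname{TV}_{\mathbb Z^2}(u1_Q)\le\frac{4\Delta\ell^2}{2^j}.$$

Put $\theta=\ell/(128\sigma\Delta)$ and use $\Theta_Q\le\theta+(\Theta_Q-\theta)_+$. We obtain

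$$\sigma\langle Z,u\rangle_S\le\beta\operatorname{Per}(\xi^j)+\beta\operatorname{Per}(\omega^\circ)+\frac e{32}+X_2,\qquad X_2=\frac{4\Delta\sigma\ell^2}{2^j}\sum_Q(\Theta_Q-\theta)_+ .$$

With (8), this yields $\frac7{32}e+\frac1{16}\ell^2N\le X_1+X_2+C\ell P$. Therefore

$$d(\xi^0,\omega^*)\le\tfrac14\ell^2N+e+\ell P\le C(X_1+X_2+\ell P).$$

It remains to estimate $X_1$ and $X_2$. Recall that $t\ge\sqrt{\log2}$. For a block of level $k$, put $x=\ell/2^k\ge2$. When $K$ is large, the threshold $\ell^2/32$ is at least $2tx$ standard deviations of $\sigma\Delta Z(B)$, and $\sigma/2^k\le x$. Hence

$$\mathbb EX_1\le Cn^2\sum_{x\ge2}x\,e^{-2t^2x^2}\le Cn^2e^{-t^2}.$$

Also $\sigma/2^j\le\exp(h_M^{4/3})\le e^{1+t^2}$. Theorem 2.1 gives

$$\mathbb E\Theta_Q\le C\big((\log4Kt)^{3/4}+h_M\big)\le\theta-2t$$

for large $K$, because $\theta\ge Kt/(128\Delta)$. By (2),

$$\mathbb EX_2\le Cn^2e^{t^2}e^{-32t^2}\le Cn^2e^{-t^2}.$$

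Finally, $n^2e^{-t^2}\le n^2/D=P\sigma$. Q.E.D.

The last lemma is a standard application of Fano's inequality.

**Lemma A.6** *Assume (1) and $L\ge2$. Then $R_*\ge cP\sigma\sqrt{\log D}$.*

**Proof of Lemma A.6:** Let $b$ be the largest power of 2 not exceeding $\frac14\sigma\sqrt{\log D}$. By (1), $1\le b\le n/4$. Put

$$g=\lfloor P/4b\rfloor\ge P/8b,\qquad k=\lfloor n^2/(b^2g)\rfloor\ge4\sqrt D .$$

Choose $g$ disjoint groups of $k$ cells of side $b$, and two classes whose means differ by 1. Independently in each group, give the second class to one uniformly chosen cell. Give the first class to all remaining sites. The resulting image has boundary length at most $P$.

Two choices within a group have Kullback–Leibler divergence $b^2/\sigma^2\le\frac1{16}\log D$. By Fano's inequality, any guess of the chosen cell is wrong with probability at least

$$1-\frac{\frac1{16}\log D+\log2}{\log k}\ge\frac12 .$$

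A classification with fewer than $b^2$ errors in the group identifies the cell. Hence $R_*\ge gb^2/2\ge Pb/16$. Q.E.D.

**Proof of the theorem:** Lemma A.5 and the trivial bound $n^2$ give the upper bound on $R_M$. Taking $2^M=n$ and using Lemma A.6 gives the formula for $R_*$.

Since $R_M\ge R_*$, it remains to prove $R_M\ge c\min(n^2,P\sigma h_M)$ when $\rho=\sigma/2^M$ exceeds a large constant. Fix admissible parameters.

If $\beta\le c_2\sigma h_M$, take $\omega^*\equiv m$. By Lemma A.4, the expected error is at least $3n^2/4$.

Otherwise, put $\varepsilon=\min(c_1c_2,c_1^2/16)$. Let $b$, and then $a$, be the largest powers of 2 such that

$$b\le\varepsilon\min(\sigma h_M,n),\qquad a\le\min\big(n,\tfrac12\sqrt{Pb}\big).$$

For large $\rho$ we have $b\ge2^M$. Also $a\ge\sqrt{nb}/4$, so $b\le c_1\min(a,\beta)$. Put the checkerboard of Lemma A.3 on a dyadic square of side $a$, with a constant label outside. Its boundary length is at most $2a^2/b+4a\le4a^2/b\le P$. By that lemma and $P\ge n$, the error is at least

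$$a^2/4\ge c\min(n^2,Pb)\ge c\min(n^2,P\sigma h_M).$$

Q.E.D.

## B Proof of the Critical Tuning Theorem

### B.1 Notation

Take the means to be 0 and 1, and identify labelings with subsets of $S$. Put $\tau=K\sigma\sqrt{\log n}$, where $K$ is a large absolute constant. Let $\ell$ be the power of 2 in $[4\tau,8\tau)$. We may assume $\ell\le n/8$, since otherwise $n^2\le8\ell P$ proves the bound.

Extend $Z$ independently to $\mathbb Z^2$. Let $S'$ be the square of side $3n$ concentric with $S$, divided into tiles of side $\ell$. Write $Z=Z^\circ+\bar Z$, where $\bar Z$ is the average of $Z$ on each tile.

View pixels as unit squares and $Z$ as a step function, and write $\langle Z,\varphi\rangle=\int Z\varphi$. Paths run along pixel edges. For a path $\Gamma$ from $x$ to $y$, let $\varphi_\Gamma$ be the winding number of $\Gamma$ followed by the straight segment from $y$ to $x$. Define

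$$\operatorname{cost}(\Gamma)=\beta|\Gamma|-\sigma\langle Z,\varphi_\Gamma\rangle .$$

Suppose that $\Gamma$ is simple, lies in a rectangle and has its endpoints on the boundary of the rectangle. Then $\varphi_\Gamma$ vanishes outside the rectangle and $|\varphi_\Gamma|\le2$. Indeed, closing both $\Gamma$ and the segment by the same exterior arc gives two Jordan curves, and $\varphi_\Gamma$ is the difference of their winding numbers.

A *frame* of size $k$, where $1\le k\le\ell$, consists of:

- a closed lattice rectangle with sides $k$ and $k'$, where $0\le k'\le k$;
- an ordered pair $x,y$ of lattice points on two opposite sides at distance $k$.

For a frame $F$, let $T(F)$ be the least cost of a simple path from $x$ to $y$ in the rectangle. Its law is unchanged by lattice symmetries and by exchanging $x$ and $y$, because $Z$ and $-Z$ have the same law.

The function $\beta\mapsto\min_F\mathbb ET(F)/k$ is continuous, since there are finitely many frames up to translation. It is nonpositive at $\beta=0$ and tends to infinity with $\beta$. **We choose $\beta$ so that**

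$$\min_F\frac{\mathbb E\,T(F)}k=6\tau . \tag{9}$$

Fix a frame attaining the minimum, and let $k_*$ be its size. Its copies under the above symmetries are called *critical*.

Let $\mathcal G$ be the event that the following statements hold within $S'$:

- **(G1)** Every frame has $T(F)\ge5\tau k$, and every critical frame has $T(F)\le7\tau k_*$.
- **(G2)** For $1\le k\le2\ell$, the winding number $\varphi$ of every closed polygon with at most four lattice vertices, contained in a square of side $k$, satisfies $\sigma|\langle Z,\varphi\rangle|\le\tau k$.

There are $n^{O(1)}$ conditions, each concerning a $2\sigma k$-Lipschitz function of $Z$. By (9) and Gaussian concentration, each fails with probability at most $2n^{-K^2/8}$. Thus $\mathbb P(\mathcal G^c)\le n^{-2}$ for large $K$.

Applying (G2) to the tiles gives

$$\sigma|\bar Z|\le\tau/\ell\le1/4 . \tag{10}$$

Finally, for a union $Y$ of tiles, put

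$$J_Y(u)=\beta\operatorname{TV}_Y(u)-\sigma\langle Z^\circ,u\rangle_Y .$$

### B.2 Proof of the Theorem

The first lemma uses the fact that no frame is cheap. The second uses the fact that the critical frames are not expensive.

**Lemma B.1** *On $\mathcal G$, we have $J_Y(u)\ge0$ for every union $Y$ of tiles in $S'$ and every real function $u$.*

**Proof of Lemma B.1:** Let $\Gamma$ be a simple path in a tile, with distinct endpoints $x,y$ on the boundary of its bounding box. Let $k$ be the longer side of this box. We first show, by induction on the length, that

$$\operatorname{cost}(\Gamma)\ge4\tau k . \tag{11}$$

Choose points $p,q$ of $\Gamma$, in this order, on two opposite sides of the box at distance $k$. They cut $\Gamma$ into three pieces. The middle piece costs at least $5\tau k$ by (G1). The other two are empty or are shorter paths of the same kind, so their costs are nonnegative. The function $\varphi_\Gamma$ is the sum of the three corresponding functions and the winding number of the polygon $xpqy$. Thus (G2) gives (11).

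Now fix a tile $Q$. We show that every $B\subseteq Q$ satisfies

$$\sigma|Z^\circ(B)|\le\beta\operatorname{Per}_Q(B). \tag{12}$$

By splitting $B$ into components, we may assume that it is connected. We then replace it by the components of $Q\setminus B$, using $Z^\circ(Q)=0$. So it suffices to treat the case where $B$ and $Q\setminus B$ are both connected and nonempty. Their interface $\Gamma$ is then a simple closed curve or a simple path between two boundary points of $Q$. Let $k$ be the longer side of its bounding box. By (10), $\sigma|\bar Z|k^2\le\tau k$.

Suppose that $\Gamma$ is closed. Cut it at two points on opposite sides of its box at distance $k$, and apply (G1) to both pieces, in both orientations. The enclosed set $B_0$ satisfies $\sigma|Z(B_0)|\le\beta|\Gamma|-10\tau k$. Replacing $Z$ by $Z^\circ$ costs at most $\tau k$, so (12) holds.

Suppose that $\Gamma$ is a path. Applying (11) in both orientations gives

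$$\sigma|\langle Z^\circ,\varphi_\Gamma\rangle|\le\beta|\Gamma|-4\tau k+2\tau k .$$

The segment joining its endpoints cuts $Q$ into two parts, and one of them, $B'$, satisfies $1_B=1_{B'}\pm\varphi_\Gamma$. One of the two parts is empty, a triangle or a quadrilateral, according as the endpoints lie on the same, adjacent or opposite sides of $Q$. In each case that part fits in a square of side $k$. By (G2) and $Z^\circ(Q)=0$, we get $\sigma|\langle Z^\circ,1_{B'}\rangle|\le2\tau k$. This proves (12).

To finish, decompose $u$ into level sets on each tile, and add over the tiles. Q.E.D.

**Lemma B.2** *Let $\operatorname{Per}(\omega^*)\le P$. There is a random variable $X\ge0$ with $\mathbb EX\le C\ell P$ such that, on $\mathcal G$, some $B\subseteq S$ satisfies*

$$J_S(B)+d(B,\omega^*)\le C\ell P+X .$$

**Proof of Lemma B.2:** Put $a=2k_*\lceil\ell/k_*\rceil\le4\ell$. As a subset of $\mathbb Z^2$, the set $\omega^*$ has boundary length at most $P+4n\le5P$. Lemma A.1 gives a deterministic union $B^\circ$ of squares of side $a$ with

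$$|B^\circ\triangle\omega^*|\le5aP,\qquad|\partial B^\circ|\le40P .$$

Orient its boundary with $B^\circ$ on the left, and cut it into segments of length $2k_*$. There are at most $20P/k_*$ of them.

A critical frame followed by its mirror image leads from a point to a point at distance $2k_*$ on the same lattice line. We may therefore replace each segment by two optimal paths in critical frames. All these frames lie in $S'$. Let $u$ be the winding number of the resulting system of closed curves. It is integer valued and constant on pixels, and

$$u=1_{B^\circ}+\sum_\Gamma\varphi_\Gamma+\sum\psi .$$

Here $\Gamma$ runs over the new paths. Each segment contributes one function $\psi$, the signed indicator of the triangle formed by its two ends and the junction of its two paths. It follows that

$$\|u-1_{B^\circ}\|_1\le Ck_*P\le C\ell P,\qquad\operatorname{TV}_{S'}(u)\le\sum_\Gamma|\Gamma| .$$

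Put $X=\sigma|Z^\circ(B^\circ)|$. By (G1), (G2) and (10),

$$J_{S'}(u)\le\sum_\Gamma\operatorname{cost}(\Gamma)+\sigma\sum|\langle Z,\psi\rangle|+\tfrac14\|u-1_{B^\circ}\|_1+X\le C\ell P+X .$$

On each tile $Q$, the variance of $Z^\circ(B^\circ\cap Q)$ is at most $\min(|B^\circ\cap Q|,|Q\setminus B^\circ|)$. By Lemma A.1, these variances add up to at most $40\ell P$. Hence $\mathbb EX\le C\sigma\sqrt{\ell P}\le C\ell P$.

Now take $B=\{u\ge1\}\cap S$. Then $d(B,\omega^*)\le\|u-1_{\omega^*}\|_1\le C\ell P$. The number $J_{S'}(u)$ is the sum of $J_{S'}(\{u\ge i\})$ over the integers $i$. By Lemma B.1, all these terms are nonnegative, and so is $J_{S'\setminus S}(\{u\ge1\})$. Therefore $J_S(B)\le J_{S'}(u)$. Q.E.D.

**Proof of the theorem:** Put $g_s=\frac12-\omega^*_s-\sigma\bar Z_s$. On $\mathcal G$, inequality (10) shows that $g_s$ has the sign of $\frac12-\omega^*_s$ and that $\frac14\le|g_s|\le\frac34$. Expanding the squares, we find for every $B\subseteq S$ that

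$$U(B)=J_S(B)+\sum_{s\in B\triangle\omega^*}|g_s|+\text{a term independent of }B .$$

Compare $\hat\omega$ with the set $B$ of Lemma B.2. Since $J_S(\hat\omega)\ge0$ by Lemma B.1,

$$\tfrac14d(\hat\omega,\omega^*)\le J_S(B)+\tfrac34d(B,\omega^*)\le C\ell P+X$$

on $\mathcal G$. Consequently,

$$\mathbb E\,d(\hat\omega,\omega^*)\le C\ell P+n^2\,\mathbb P(\mathcal G^c)\le CP\sigma\sqrt{\log n}.$$

The last assertion of the theorem follows from Lemma A.6. Q.E.D.
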